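\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\newtcolorbox{mybox}[1]{colback=white,colframe=black,coltitle=black,
  fonttitle=\bfseries,attach title to upper,after title={:\ },
  sharp corners,boxrule=0.5pt,title=#1}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\textbf{A limit on the acceleration obtained by extending the safeguarding
stepsize interval in Adaptive Gradient Descent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kagawa and Yamashita project the Barzilai--Borwein (BB) stepsize onto a safeguarding
interval, which they enlarge by adding slack to the curvature bound of Adaptive Gradient
Descent. In this paper, we show that even unlimited slack gains no power of the condition
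number $\kappa=L/\mu$. Suppose that the slack makes the curvature bound inactive, that the
initial stepsize satisfies $2\le Lt_0=O(1)$, and that the initial gradient has relative size
at least $\kappa^{-O(1)}$ in both extreme eigenspaces. Then on \emph{every} strictly convex
quadratic, in every dimension, all stepsizes are at most
$L^{-1}\exp(O(\sqrt{\ln\kappa\,\ln\ln\kappa}))$. Hence each digit of accuracy costs
$\kappa^{1-o(1)}$ iterations in the long run. In fixed dimension the factor $\ln\ln\kappa$
disappears. In two dimensions we show that the resulting order $\sqrt{\ln\kappa}$ is attained
from most initial directions, whereas the BB method without safeguard converges
superlinearly. For arbitrary slack we prove a similar bound under a spectral gap and a
nonresonance condition.
\end{abstract}

\section{Introduction}
Gradient descent minimizes a differentiable convex function $f$ by the iteration
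\begin{equation}\label{gd}
x^{k+1}=x^k-t_k\nabla f(x^k),
\end{equation}
and its speed is governed by the stepsizes $t_k$. The standard test of a stepsize rule is a
strictly convex quadratic with extreme eigenvalues $\mu<L$ and a large condition number
$\kappa=L/\mu$. The best fixed stepsize needs on the order of $\kappa$ iterations for each
digit of accuracy.

The Barzilai--Borwein (BB) method \cite{BB} is often much faster. It converges on every such
quadratic \cite{Raydan,DaiLiao}, and in two dimensions it is R-superlinear from almost every
initial point \cite{BB,Dai}. However, it can cycle on strongly convex functions that are not
quadratic \cite{BDH}.

Adaptive Gradient Descent (AdGD) \cite{MM20,MM24} converges on every locally smooth convex
function that has a minimizer. It imposes two bounds on $t_k$. The \emph{growth bound} limits
$t_k/t_{k-1}$, and the \emph{curvature bound} compares $t_k$ with a local Lipschitz estimate.
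Such bounds have been used to safeguard the BB stepsize \cite{OT,ZMY}. Kagawa and Yamashita
\cite{KY} project the BB stepsize onto an interval derived from AdGD, and they prove that the
curvature bound may be relaxed by any summable slack sequence $\{\gamma_k\}$. In their
experiment, larger slack gives faster convergence. Yet the best of the six methods in their
table saves only a factor of about $2.2$ over AdGD, and in more than $60\%$ of its
iterations the interval is a single point fixed by the growth bound.

The purpose of this paper is to determine how much of the speed of the BB method can be
recovered by enlarging the interval in this way. We obtain three results. In this summary,
$Lt_0=O(1)$, and the initial gradient has relative size at least $\kappa^{-O(1)}$ in both
extreme eigenspaces.
\begin{enumerate}
\item Suppose that $Lt_0\ge2$ and that the slack makes the curvature bound inactive. Then, on
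every strictly convex quadratic, the gain in rate over a fixed stepsize is at most
$\exp(O(\sqrt{\ln\kappa\,\ln\ln\kappa}))$, uniformly in the dimension and the spectrum. The
same holds with any larger constant growth factor and any choice between the short and the
long BB stepsize (Theorem \ref{main} and Corollary \ref{large}).
\item For arbitrary slack and fixed dimension, a stepsize $\kappa^c/L$ with fixed $c>0$ can
occur only after some stepsize has matched the reciprocal of an eigenvalue to
$\Omega(\ln^2\kappa)$ digits (Theorem \ref{anyslack}).
\item In two dimensions, with $2\le Lt_0\le3$ and the curvature bound inactive, the gain is
$\exp(\Theta(\sqrt{\ln\kappa}))$ from most initial directions. If the lower endpoint of the
interval is deleted, the gain is bounded by a constant (Theorem \ref{plane}).
\end{enumerate}

The closest lower bounds that we know concern the BB method without safeguard. Li and Sun
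\cite{LS} exhibit the convergence factor $(\kappa-1)/(\kappa+1)$ on a null set of initial
points, and Yang and Yuan \cite{YY} show that this factor is the worst case. Li, Jiang and
Hong \cite{LJH} construct an open set of problems, in each dimension at least four, with
factor at least $10^{-6}$. There are also worst-case lower bounds for predetermined stepsizes
\cite{TFZH,JH}. These results select an unfavorable function or initial point. Our first
bound applies to all quadratics and to typical initial directions, and it still has almost the
worst-case dependence on $\kappa$.

Section 2 recalls the method of \cite{KY}. Section 3 proves the bound on the stepsizes, and
Section 4 applies it to the extended interval. Section 5 treats the two-dimensional case, and
Section 6 lists the remaining questions.

\section{Adaptive Gradient Descent with the BB Stepsize}
In this section, we recall the extended interval and identify its limit for large slack.

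Write $g^k=\nabla f(x^k)$. For $k\ge1$, let $\theta_k=t_k/t_{k-1}$ and
\[
L_k=\frac{\|g^k-g^{k-1}\|}{\|x^k-x^{k-1}\|},\quad
\alpha_k=\frac{\langle x^k-x^{k-1},g^k-g^{k-1}\rangle}{\|g^k-g^{k-1}\|^2},\quad
\beta_k=\frac{\|x^k-x^{k-1}\|^2}{\langle x^k-x^{k-1},g^k-g^{k-1}\rangle}.
\]
Thus $\alpha_k$ is the short BB stepsize and $\beta_k$ is the long one. We take $t_0>0$ and
$\theta_0\in[0,1]$. The iteration stops if a gradient vanishes.

\begin{mybox}{Extended BB\_AdGD-1}
For $\delta\in(0,1)$ and $\gamma_k\ge0$, put
\[
G_k=\sqrt{1+\theta_{k-1}}\,t_{k-1},\qquad
U_k=\frac1{L_k}\sqrt{\frac12\Big(1+\frac{\gamma_k}{\|x^k-x^{k-1}\|^2}\Big)}.
\]
Project $\alpha_k$ onto $\big[\min\{G_k,\delta/(\sqrt2L_k)\},\ \min\{G_k,U_k\}\big]$, that is,
\begin{equation}\label{ky}
t_k=\min\Big\{G_k,\ U_k,\ \max\Big\{\alpha_k,\frac{\delta}{\sqrt2L_k}\Big\}\Big\}.
\end{equation}
\end{mybox}

Extended BB\_AdGD-2 is obtained by replacing $G_k$ and $U_k$ with
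\[
\sqrt{\tfrac23+\theta_{k-1}}\,t_{k-1}\qquad\text{and}\qquad
t_{k-1}\sqrt{\frac{1+\gamma_k/\|x^k-x^{k-1}\|^2}{[2t_{k-1}^2L_k^2-1]_+}},
\]
where $[t]_+=\max\{t,0\}$. In both methods the curvature bound is at least $1/(\sqrt2L_k)$,
and induction gives $\theta_k\le\varphi:=(1+\sqrt5)/2$.

\begin{theorem}[\cite{KY}, Theorems 3 and 4]
Let $f$ be convex, with a locally Lipschitz gradient and a minimizer, and let
$\sum_k\gamma_k<\infty$. Then both methods generate bounded sequences whose accumulation
points minimize $f$.\qed
\end{theorem}

If $\gamma_k\ge\|x^k-x^{k-1}\|^2$, then $U_k\ge1/L_k\ge\alpha_k$, so $U_k$ can be deleted
from \eqref{ky}. Further slack changes nothing. The following rule is therefore the limit of
the extension.

\begin{mybox}{Fully extended rule}
\begin{equation}\label{full}
t_k=\min\Big\{G_k,\ \max\Big\{\alpha_k,\frac{\delta}{\sqrt2L_k}\Big\}\Big\}.
\end{equation}
\end{mybox}

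From now on,
\[
f(x)=\tfrac12\langle x-x^*,A(x-x^*)\rangle,\qquad x\in\mathbb R^d,
\]
where $A$ is symmetric positive definite with extreme eigenvalues $\mu,L$, and
$\kappa=L/\mu\ge10$. Let $P_\lambda$ be the orthogonal projector onto the eigenspace of
$\lambda$. Let $P_{\le s}$ and $P_{\ge s}$ be the sums of these projectors over
$\lambda\le s$ and $\lambda\ge s$. Then
\begin{equation}\label{comp}
P_\lambda g^{k+1}=(1-t_k\lambda)P_\lambda g^k,
\end{equation}
and with $g=g^{k-1}$ we have
\begin{equation}\label{order}
\frac1L\le\alpha_k=\frac{\langle g,Ag\rangle}{\|Ag\|^2}
\le\frac1{L_k}=\frac{\|g\|}{\|Ag\|}
\le\beta_k=\frac{\|g\|^2}{\langle g,Ag\rangle}\le\frac1\mu .
\end{equation}
In all proofs we rescale $f$ and the stepsizes so that $L=1$ and $\mu=1/\kappa$.

\section{Upper Bound on the Stepsizes for Every Quadratic}
In this section, we show that BB stepsizes under a growth bound stay far below $1/\mu$.

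\subsection{Stepsizes and Initial Values}
Fix $\rho\in[\varphi,\kappa]$. We consider all stepsize sequences with
\begin{equation}\label{class}
\min\{\alpha_k,G_k\}\le t_k\le\min\{\beta_k,\rho t_{k-1}\}\qquad(k\ge1).
\end{equation}
The rule \eqref{full} satisfies \eqref{class} with $\rho=\varphi$. For general $\rho$, the
class contains $t_k=\min\{\tau_k,\rho t_{k-1}\}$ for any choice of
$\tau_k\in[\alpha_k,\beta_k]$, even a choice made with knowledge of $A$.

On the initial values we assume that, for some $\omega\in(0,1]$,
\begin{align}
&\min\{\|P_\mu g^0\|,\|P_Lg^0\|\}\ge\omega\|g^0\|>0,\label{bal}\\
&Lt_0\ge1+\omega.\label{init}
\end{align}
Conditions of this kind are needed. If an extreme component is absent, or is removed by a
stepsize equal to $1/L$, the iteration runs on a problem with a smaller condition number.

Condition \eqref{bal} is typical. A coordinate of a uniformly random unit vector has modulus
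below $\tau$ with probability at most $\tau\sqrt d$. Hence, if the direction of $x^0-x^*$ is
uniformly random, \eqref{bal} holds with $\omega=p/(2\kappa\sqrt d)$ with probability at
least $1-p$.

The proof rests on the classical fact that long steps amplify the components with large
eigenvalues \cite{Young}. A geometric climb from $1/L$ to $T/L$ amplifies them by
$\exp(\Omega(\ln^2T))$, so they must be extremely small beforehand. But the BB stepsize is
short only while some of them are still visible in the gradient. The main difficulty is that
a stepsize may remove an interior component exactly, and there may be arbitrarily many such
components.

\subsection{Derivation of the Bound}
We begin with a bound on the gradient that does not depend on $d$. Its proof adapts the
induction over eigenvalues in \cite{Raydan,DaiLiao,LS}. We do not optimize the exponent.

\begin{lemma}\label{upper}
Suppose that $0<t_0\le1/\mu$ and $0<t_k\le\beta_k$ for $k\ge1$. Put
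$\nu_k=\max\{1-t_k\mu,9/10\}$. Then
\[
\|g^k\|\le\kappa^{10}\,\nu_0\cdots\nu_{k-1}\,\|g^0\|\qquad(k\ge0).
\]
\end{lemma}
\begin{proof}
For $s>0$ define
\[
F_k(s)=\frac{\|P_{\le s}g^k\|}{\nu_0\cdots\nu_{k-1}\|g^0\|},\qquad
m_k(s)=\max\Big\{1,\frac{10}9(t_ks-1)\Big\},\qquad m_{-1}(s)=1.
\]
By \eqref{comp}, $F_{k+1}(s)\le m_k(s)F_k(s)$. If $m_k(s)>1$, then $t_ks>1.9$, and
$v=\frac34t_ks$ satisfies
\begin{equation}\label{v}
v^2>2,\qquad m_k(s)\le\frac{10}{9}\cdot\frac{(t_ks)^2}4\le v^2.
\end{equation}
We show by induction that
\begin{equation}\label{ind}
m_{k-1}(s)F_k(s)\le(\kappa s)^{10}\qquad\text{for all }s>0.
\end{equation}
The case $s=1$ then gives the lemma. For $s<\mu$ the left side is zero, so let $\kappa s\ge1$.
The cases $k=0,1$ follow from $F_0\le1$ and $m_0(s)\le(\kappa s)^2$.

Let $k\ge1$, and assume \eqref{ind} for $k-1$ and $k$. If $m_{k-1}(s)\ge m_k(s)^2$, then
\[
m_k(s)F_{k+1}(s)\le m_k(s)^2F_k(s)\le m_{k-1}(s)F_k(s)\le(\kappa s)^{10}.
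\]
Otherwise $m_k(s)>1$, and \eqref{v} gives
\[
m_k(s)F_{k+1}(s)\le m_k(s)^4F_{k-1}(s)\le v^8F_{k-1}(1).
\]
The assumption $t_k\le\beta_k$ means that
$\langle g^{k-1},Ag^{k-1}\rangle\le\|g^{k-1}\|^2/t_k$. By Markov's inequality, the eigenvalues
at most $4/(3t_k)=s/v$ carry at least a quarter of $\|g^{k-1}\|^2$. Therefore
\[
v^8F_{k-1}(1)\le2v^8F_{k-1}(s/v)\le2v^{-2}(\kappa s)^{10}\le(\kappa s)^{10}.\qedhere
\]
\end{proof}

In the next three lemmas we take $L=1$, assume \eqref{class}--\eqref{init}, and fix $K$ such
that
\begin{equation}\label{apriori}
t_j\le\kappa/10\qquad(0\le j\le K).
\end{equation}
This last assumption is removed in the proof of Theorem \ref{main}.

For $k\le K+1$, normalize the gradient by its slowest component: $z^k=g^k/\|P_\mu g^k\|$.
Lemma \ref{upper} and \eqref{bal} give
\begin{equation}\label{B}
\|z^k\|\le B:=\kappa^{10}/\omega\qquad(k\le K+1).
\end{equation}
Step $k\le K$ multiplies $\|P_\lambda z^k\|$ by
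\[
q_k(\lambda)=\frac{|1-t_k\lambda|}{1-t_k\mu},\qquad\text{where}\qquad
|1-t_k\lambda|\le q_k(\lambda)\le\frac{10}9|1-t_k\lambda|.
\]
We also set
\[
\varepsilon=\frac{\mu}{2B^2},\qquad s_k=\frac{1+\varepsilon}{t_k},\qquad
W_k(s)=\|P_{\ge s}z^k\|,
\]
\[
D=\ln(1/\varepsilon),\qquad M=4D\,(3+\ln\min\{d,6D\}).
\]
Note that $\varepsilon\le\min\{\mu,\omega,1/(2B)\}$, $B\le1/\varepsilon\le e^M$, and
$M\ge12D>500$.

The next lemma shows that a stepsize of BB size requires a visible component above its
reciprocal.

\begin{lemma}\label{visible}
If $1\le k\le K$ and $t_k\ge\alpha_k$, then $W_{k-1}(s_k)\ge\varepsilon$.
\end{lemma}
\begin{proof}
By \eqref{order}, the assumption is equivalent to the first inequality in
\[
0\le\sum_\lambda\lambda(t_k\lambda-1)\|P_\lambda z^{k-1}\|^2
\le-\frac9{10}\mu+\varepsilon B^2+t_kW_{k-1}(s_k)^2 .
\]
The three terms on the right bound the contributions of $\lambda=\mu$, of $\mu<\lambda<s_k$,
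and of $\lambda\ge s_k$. Thus $W_{k-1}(s_k)^2\ge2\mu/(5t_k)\ge4\mu^2\ge\varepsilon^2$.
\end{proof}

This lemma concerns $z^{k-1}$, and step $k-1$ may remove the component that it provides. We
now show that such removals have a limited cumulative effect.

\begin{lemma}\label{survive}
For every $k\le K$, we have $W_k(s_k)\ge e^{-M}$.
\end{lemma}
\begin{proof}
Call an index $j\le K$ \emph{marked} if $W_j(s_j)\ge\varepsilon^2$. The index $0$ is marked,
because $s_0\le1$ and $\|P_Lz^0\|\ge\omega$. Every $j$ with $t_j<t_{j-1}$ is also marked.
Indeed, $t_j<G_j$ forces $t_j\ge\alpha_j$, so Lemma \ref{visible} applies, and
$q_{j-1}(\lambda)\ge\varepsilon$ for $\lambda\ge s_j$.

Let $a$ be the last marked index not exceeding $k$. Then $t_a\le t_{a+1}\le\dots\le t_k$. The
numbers $w_j=t_js_a-1$ for $a\le j\le k$ are nondecreasing, with $w_a=\varepsilon$, and
\begin{equation}\label{prod}
W_k(s_k)\ge W_k(s_a)\ge\varepsilon^2\prod_{j=a}^{k-1}w_j.
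\end{equation}
Consider an index $j$ with $a+2\le j<k$ and $w_j<1$. There are two cases.
\begin{description}
\item[(Case 1)] $t_j<\alpha_j$. Since $\theta_{j-1}\ge1$, we have
$t_j\ge G_j\ge\sqrt2\,t_{j-1}$, and so $1+w_j\ge\sqrt2(1+w_{j-1})$. Hence at most one index
falls into this case, and it satisfies $\ln(1/w_j)\le\ln(1/(\sqrt2-1))<1$.

\item[(Case 2)] $t_j\ge\alpha_j$. Lemma \ref{visible} gives $W_{j-1}(s_j)\ge\varepsilon$,
while $W_{j-1}(s_{j-1})<\varepsilon^2$ because $j-1$ is not marked. So the part of $z^{j-1}$
with eigenvalues in $I_j=[s_j,s_{j-1})$ has norm at least $\varepsilon/2$. For
$\lambda\in I_j$ and $a\le i\le j-2$,
\[
\frac1{1+w_j}\le t_as_j\le t_i\lambda\le1+\varepsilon .
\]
With $\xi=\min\{w_j,1/2\}$, this gives $|1-t_i\lambda|\le\xi$, and hence
$q_i(\lambda)\le\frac{10}9\xi\le\sqrt\xi$. There are $n=j-a-1$ such indices $i$. By \eqref{B}
at time $a$, we get $\varepsilon/2\le B\xi^{n/2}$, so $n\ln(1/\xi)\le4D$. Consequently
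\[
\ln(1/w_j)\le4D/n,\qquad n\le6D.
\]
\end{description}
In Case 2, the intervals $I_j$ are disjoint and each contains an eigenvalue, and the values of
$n$ are distinct positive integers. Thus at most $\min\{d,6D\}$ indices fall into Case 2, and
the sum of $\ln(1/w_j)$ over them is at most $4D(1+\ln\min\{d,6D\})$. The factors with
$j=a,a+1$ are at least $\varepsilon$, and all other factors are at least $1$. By \eqref{prod},
\[
-\ln W_k(s_k)\le2D+2D+1+4D(1+\ln\min\{d,6D\})\le M.\qedhere
\]
\end{proof}

Next we deduce a weaker bound for the largest eigenvalue itself. It will be used only to
limit the number of consecutive long steps.

\begin{lemma}\label{top}
For every $k\le K$, we have $h_k:=\|P_Lz^k\|\ge e^{-6M^2}$.
\end{lemma}
\begin{proof}
By Lemma \ref{survive}, $s_j\le1$ for all $j\le K$. So $v_j=1-1/t_j$ lies in
$[\varepsilon/2,1)$, and $h_{j+1}\ge\varepsilon h_j$. With $h_{-1}=1$, the last inequality
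also holds for $j=-1$.

Let $p$ be the last index before $k$ with $v_p<v_k/2$, or $p=-1$ if there is none. For
$p<j<k$ and $\lambda\in[s_k,1]$, we have $0\le1-\lambda\le v_k\le2v_j$. Hence
\[
|1-t_j\lambda|=t_j\,|(1-\lambda)-v_j|\le t_jv_j=|1-t_j|,
\]
that is, $q_j(\lambda)\le q_j(1)$. Lemma \ref{survive} and \eqref{B} now give
\[
e^{-M}\le W_k(s_k)\le B\prod_{j=p+1}^{k-1}q_j(1)=B\,\frac{h_k}{h_{p+1}} .
\]
Therefore $h_k\ge e^{-3M}h_p$. Repeat the argument with $p$ in place of $k$. The value of $v$
is at least halved each time, so the index $-1$ is reached after at most
$1+\log_2(2/\varepsilon)\le2M$ applications.
\end{proof}

These lemmas yield the main theorem.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $f$ be any strictly convex
quadratic on $\mathbb R^d$ with $\kappa\ge10$, let $\varphi\le\rho\le\kappa$, and assume
\eqref{class}--\eqref{init}. Put $E=\ln(\kappa/\omega)$. Then, for all $k$,
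\begin{equation}\label{T}
t_k\le T:=t_0\exp\Big(C\sqrt{E\,\ln\rho\,\ln\min\{d,E\}}\Big).
\end{equation}
If $T\mu\le1/2$, it follows that, for all $k$,
\begin{equation}\label{slow}
\|g^k\|\ge\omega\,e^{-2kT\mu}\|g^0\|,\qquad
\|x^k-x^*\|\ge e^{-2kT\mu}\|P_\mu(x^0-x^*)\|.
\end{equation}
\end{theorem}
\begin{proof}
First let $K$ satisfy \eqref{apriori}. Let $b$ be the last index in $[0,K]$ with $t_b\le3$,
or $b=0$ if there is none. In either case $t_b\le3t_0$. Since $q_j(1)\ge2$ for $b<j\le K$,
Lemma \ref{top} and \eqref{B} give $e^M\ge2^{K-b}e^{-6M^2}$. Hence $K+1-b\le9M^2$.

Choose $a\in[b,K]$ to minimize $t_a(K+1-a)^2$. Then $t_a\le243M^4t_0$. Moreover, the ratios
$y_j=t_j/t_a$ satisfy $\sqrt{y_j}\ge(K+1-a)/(K+1-j)$ for $a<j\le K$, so
\[
\prod_{j=a+1}^K(\sqrt{y_j}-1)\ge\prod_{j=a+1}^K\frac{j-a}{K+1-j}=1 .
\]
For $\lambda\ge s_a$ we have $q_a(\lambda)\ge\varepsilon$, and
$q_j(\lambda)\ge y_j-1\ge\sqrt{y_j}(\sqrt{y_j}-1)$ for $a<j\le K$. By Lemma \ref{survive},
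\[
e^M\ge W_{K+1}(s_a)\ge e^{-2M}\prod_{j=a+1}^K\sqrt{y_j}.
\]
Thus $\sum_{j=a+1}^K\ln y_j\le6M$. Lemma \ref{climb} in the appendix gives
$\ln y_K\le\sqrt{12M\ln\rho}$, and therefore
\[
t_K\le T_1:=243M^4t_0\exp\sqrt{12M\ln\rho}.
\]

We now remove \eqref{apriori}. Suppose that $\rho T_1\le\kappa/10$. If
$t_0,\dots,t_{K-1}\le T_1$, then $t_K\le\rho T_1$, so \eqref{apriori} holds and
$t_K\le T_1$. By induction, all stepsizes are at most $T_1$. If instead
$\rho T_1>\kappa/10$, then $t_k\le\beta_k\le\kappa<10\rho T_1$ for $k\ge1$. In both cases
$t_k\le10\rho T_1$ for all $k$.

Since $\ln\varphi\le\ln\rho\le M$, we have $\ln(10\rho T_1/t_0)=O(\sqrt{M\ln\rho})$. Since
$D\le22E$ and $\min\{d,E\}\ge2$, we have $M=O(E\ln\min\{d,E\})$. This proves \eqref{T}.
Finally, \eqref{slow} follows from \eqref{comp} with $\lambda=\mu$ and from
$1-T\mu\ge e^{-2T\mu}$.
\end{proof}

For example, let $\omega\ge\kappa^{-O(1)}$ and $Lt_0\le\kappa^{o(1)}$, and keep $\rho$ fixed.
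Then reaching $\|g^k\|\le\zeta\|g^0\|$ with $\zeta<\omega$ takes at least
\[
\kappa^{1-o(1)}\ln(\omega/\zeta)
\]
iterations, uniformly in $d$ and in the spectrum. If $d$ is fixed, this remains true for every
growth factor $\rho=\kappa^{o(1)}$.

\section{Application to the Extended Stepsize Interval}
In this section, we return to the methods of \cite{KY} with finite slack.

\subsection{Large Slack}
On a quadratic, a summable slack sequence is already enough to reach the limit \eqref{full}.

\begin{corollary}\label{large}
Assume \eqref{bal}, \eqref{init}, $t_0\le1/\mu$, and
\begin{equation}\label{slack}
\gamma_k\ge\kappa^{22}(1-1/\kappa)^{2(k-1)}\|x^1-x^0\|^2\qquad(k\ge1).
\end{equation}
Then Extended BB\_AdGD-1 generates the same iterates as \eqref{full}, and the conclusions of
Theorem \ref{main} hold for it with $\rho=\varphi$.
\end{corollary}
\begin{proof}
Consider the iterates of \eqref{full}. By induction, $1\le t_j\le\kappa$, so
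$\nu_j\le1-1/\kappa$. Lemma \ref{upper} gives
\[
\|x^k-x^{k-1}\|=t_{k-1}\|g^{k-1}\|\le\kappa^{11}(1-1/\kappa)^{k-1}\|x^1-x^0\|\le\sqrt{\gamma_k}.
\]
Hence these iterates also satisfy \eqref{ky}.
\end{proof}

Because $k(1-1/\kappa)^{k-1}\le\kappa$, the choice $\gamma_k=\|x^1-x^0\|/k^2$ of \cite{KY}
satisfies \eqref{slack} whenever $\|x^1-x^0\|\le\kappa^{-24}$. For this choice, the corollary
describes the local behavior of the method near the solution.

\subsection{Arbitrary Slack}
With less slack, or with Extended BB\_AdGD-2, a stepsize can fall below $1/L$. A later
stepsize may then equal $1/L$ by coincidence. The next theorem shows how accurate such a
coincidence must be in order to help.

\begin{theorem}\label{anyslack}
Apply Extended BB\_AdGD-1 or Extended BB\_AdGD-2 with any $\gamma_k\ge0$ and $t_0>0$, and
assume \eqref{bal}. Let $\Lambda>\mu$ be an eigenvalue such that no eigenvalue lies in
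$(\Lambda/5,\Lambda)$. Suppose that, for some $\eta\in(0,1]$,
\[
|1-t_j\lambda|\ge\eta\qquad\text{for all $j<K$ and all eigenvalues $\lambda\ge\Lambda$}.
\]
Then, with an absolute constant $C$,
\[
t_K\le\max\{t_0,2/\Lambda\}\exp\Big(C\sqrt{\ln(\kappa/(\omega\eta))}\Big).
\]
\end{theorem}

The proof is given in Appendix B. If $\kappa\ge5^d$, the highest gap of ratio at least $5$
provides such a $\Lambda$ with $\Lambda\ge5^{-d}L$. So in fixed dimension the gap condition
holds for all large $\kappa$, and we obtain the second result stated in the introduction.

\section{Sharpness in Two Dimensions}
In this section, we show that the order $\sqrt{\ln\kappa}$ in \eqref{T} cannot be reduced. Let
$d=2$, and define
\[
r_k=\frac{\|P_Lg^k\|}{\|P_\mu g^k\|},\qquad
R_-=\liminf_{k\to\infty}\frac\kappa k\ln\frac1{\|g^k\|},\qquad
R_+=\limsup_{k\to\infty}\frac\kappa k\ln\frac1{\|g^k\|}.
\]
For the best fixed stepsize, $R_\pm\to2$ as $\kappa\to\infty$. For an R-superlinear sequence,
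such as the BB sequence from almost every initial point \cite{BB,Dai}, $R_\pm=\infty$. The
condition $1\le r_0\le\kappa^2$ below holds for a fraction $1-O(1/\kappa)$ of the directions
of $x^0-x^*$.

\begin{theorem}\label{plane}
Let $d=2$, $2\le Lt_0\le3$ and $1\le r_0\le\kappa^2$, and use the rule \eqref{full}.
\begin{enumerate}
\item For fixed $\delta\in(0,1)$, as $\kappa\to\infty$ and uniformly in these initial values,
\[
(\sqrt2-o(1))\sqrt{\ln\varphi\,\ln\kappa}\ \le\ \ln R_-\ \le\ \ln R_+\ \le\
(2+o(1))\sqrt{\ln\varphi\,\ln\kappa}.
\]
\item If $\delta$ is replaced by $0$, then $R_+$ is bounded by an absolute constant for all
large $\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\kappa$ be large. Theorem \ref{main} applies with $\omega=1/(2\kappa^2)$. Together with
\eqref{order}, it gives $1\le t_k\le T$, where $\ln T=O(\sqrt{\ln\kappa})$. In particular,
$\mu T^2\le1$ and \eqref{B} holds for all $k$. So $R_-$ and $R_+$ lie within a factor $2$ of
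the lower and upper limits of the mean stepsize $\frac1k\sum_{j<k}t_j$.

Let $q(t)=(t-1)/(1-\mu t)$, which is increasing on $[1,\kappa)$. From \eqref{comp} and
\eqref{order},
\begin{equation}\label{rec}
r_{k+1}=q(t_k)r_k,\quad t_k-1\le q(t_k)\le t_k,\quad
q(\alpha_k)=\frac{\mu}{r_{k-1}^2},\quad
\frac1{L_k^2}=\frac{1+r_{k-1}^2}{\mu^2+r_{k-1}^2}.
\end{equation}
Call $k\ge1$ a \emph{growth index} if $t_k=G_k$, and a \emph{cut} otherwise. In a run of
consecutive growth indices, each index after the first has $\theta_k\ge\sqrt2$. Hence every
run has length $O(\ln T)$.

For $\delta>0$, put $c=\delta/\sqrt2$. If $r_{k-1}\ge1$, then $c/L_k\le\delta<\alpha_k$, so
$t_k\le\alpha_k$. At a cut, $t_k\ge c/L_k\ge c/(\mu+r_{k-1})$. By \eqref{rec}, these facts give
\begin{equation}\label{two}
r_{k-1}\ge1\ \Longrightarrow\ r_{k+1}\le\mu T,\qquad\quad
k\text{ is a cut}\ \Longrightarrow\ r_{k-1}\ge\frac{c}{2t_k}.
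\end{equation}

\emph{Lower bound for $\delta>0$.} Suppose that $r_{j-2}\ge1$, which holds for $j=2$. Let $n$
be the first cut after $j$. Then $n-j=O(\ln T)$, and \eqref{rec} and \eqref{two} give
\[
\prod_{i=j}^{n-2}t_i\ge\frac{r_{n-1}}{r_j}\ge\frac{c\kappa}{2T^2}=\kappa^{1-o(1)}.
\]
For $j<i<n$ we have $\theta_i=\sqrt{1+\theta_{i-1}}$. Hence $\theta_i\ge1$ and
$0\le\varphi-\theta_i\le2^{j-i}\varphi$, so the product of the ratios $\varphi/\theta_i$ is at
most $e^\varphi<6$. It follows that $t_{n-1-m}\le6\varphi^{-m}t_{n-1}$ for
$1\le m\le n-1-j$, and
\[
\sum_{i=j}^{n-2}\ln t_i\le\sum_{m\ge1}[\ln(6t_{n-1})-m\ln\varphi]_+
\le\frac{\ln^2(6t_{n-1})}{2\ln\varphi}.
\]
Therefore
\begin{equation}\label{peak}
\ln t_{n-1}\ge(\sqrt2-o(1))\sqrt{\ln\varphi\,\ln\kappa}.
\end{equation}
By \eqref{rec} and \eqref{two}, $r_n\ge ct_{n-1}/(4t_n)$. If $t_n\le2$, then
$r_n\ge ct_{n-1}/8\ge1$. If $t_n>2$, then $r_{n+1}\ge t_nr_n/2\ge ct_{n-1}/8\ge1$. So the
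argument can be repeated with $j=n+2$ or $j=n+3$. A stepsize as large as in \eqref{peak} thus
occurs every $O(\sqrt{\ln\kappa})$ iterations, which proves the bound on $R_-$.

\emph{Upper bounds.} Let $\delta\ge0$. Suppose that, for all large $k$, we have $t_k\le S$ and
$r_k\le r_+$, and that $r_{k-1}\ge r_-$ whenever $k$ is a cut. Put
$\sigma=\min\{\mu/r_+^2,1/(3S)\}$. In the rest of the proof, all indices are large.

At a cut, $q(t_k)\ge q(\alpha_k)\ge\mu/r_+^2$. At a growth index, $t_k\ge\sqrt{1+1/S}$, so
$q(t_k)\ge1/(3S)$. Thus $r_{m+1}\ge\sigma^2r_-$ at every cut $m$. In the run of growth indices
after $m$, the first has $q\ge1/(3S)$, the second has $q\ge\sqrt2-1>1/3$, and the others have
$q\ge1$. Hence $r_k\ge\sigma^2r_-/(9S)$ for all large $k$.

Since $r_k$ is bounded, infinitely many stepsizes are at most $3$. If $t_k>3$, let $a$ be the
last index before $k$ with $t_a\le3$. For $a<j\le k$ we have $q(t_j)\ge t_j/3$. Lemma
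\ref{climb} with $y_j=t_j/3$ therefore shows that, for all large $k$,
\begin{equation}\label{eventual}
\big([\ln(t_k/3)]_+\big)^2\le2\ln\varphi\,\ln\frac{9Sr_+}{\sigma^2r_-}.
\end{equation}

If $\delta>0$, then by \eqref{rec} and \eqref{two} we may take $S=T$, $r_+=T^2$ and
$r_-=c/(2T)$. Then $\sigma=\mu/T^4$, and the right side of \eqref{eventual} is
$(4+o(1))\ln\varphi\ln\kappa$. This completes the first part.

If $\delta=0$, take $S=3\limsup_kt_k$. Now $t_k\le\alpha_k$ always holds, with equality at
cuts. By \eqref{rec}, $r_{k+1}\le\min\{\mu S/r_{k-1},S^2r_{k-1}\}$, and $\mu/r_{k-1}^2\le S$
at cuts. So we may take $r_+=S^2\sqrt\mu$ and $r_-=\sqrt\mu/S$, which gives $\sigma=S^{-4}$.
Then \eqref{eventual} yields $([\ln(S/9)]_+)^2\le2\ln\varphi\,\ln(9S^{12})$, so $S$ is
bounded by an absolute constant.
\end{proof}

By Corollary \ref{large}, the first part also holds for Extended BB\_AdGD-1 under
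\eqref{slack}. The two parts show that the unbounded gain in this example is due to the lower
endpoint of the interval. It forces the stepsize to keep growing until the top component is at
least as large as the bottom one, and the BB stepsize then estimates $1/L$ very accurately.
This is consistent with the observation in \cite{KY} that a very small $\delta$ slows the
method down, while larger values of $\delta$ perform alike.

\section{Conclusion and Perspective}
We have shown that enlarging the curvature bound of AdGD has a limited effect on quadratics.
Once that bound is inactive, and under the stated conditions on the initial values, the growth
bound restricts the gain over a fixed stepsize to $\kappa^{o(1)}$ for every spectrum. In two
dimensions, we determined the logarithm of this gain asymptotically within a factor $\sqrt2$.
Within the class \eqref{class} and in fixed dimension, a polynomial gain from such initial
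values requires a growth factor that is itself a power of $\kappa$.

Several questions remain. Theorem \ref{anyslack} is conditional: we have not proved that the
coincidences it excludes are rare. We also do not know whether the factor $\ln\min\{d,E\}$ in
\eqref{T} is necessary. Finally, our constants are large, so the results describe the
dependence on $\kappa$ and do not predict iteration counts for moderate condition numbers.

\appendix
\section{An Elementary Inequality}
\begin{lemma}\label{climb}
Let $\rho>1$, $K\ge a$ and $0<y_a\le1$, and suppose that $1\le y_j\le\rho y_{j-1}$ for
$a<j\le K$. Then
\[
\sum_{j=a+1}^K\ln y_j\ge\frac{([\ln y_K]_+)^2}{2\ln\rho}.
\]
\end{lemma}
\begin{proof}
For $0\le i\le K-a$ we have $\ln y_{K-i}\ge\ln y_K-i\ln\rho$, and the right side is
nonpositive at $i=K-a$. So the sum is at least
$\sum_{i\ge0}[\ln y_K-i\ln\rho]_+\ge\int_0^\infty[\ln y_K-x\ln\rho]_+\,dx$.
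\end{proof}

\section{Proof of Theorem \ref{anyslack}}
By \eqref{ky} and \eqref{order}, both methods satisfy
\[
\min\Big\{\sqrt{\tfrac23+\theta_{k-1}}\,t_{k-1},\ \frac{\alpha_k}{\sqrt2}\Big\}
\le t_k\le\min\{\beta_k,\varphi t_{k-1}\}.
\]
First assume \eqref{apriori}, so that \eqref{B} holds. Put $H_k=\|P_{\ge\Lambda}z^k\|$ and
$c=\min\{\omega,\mu/5\}$. Then $H_0\ge c$.

Suppose that $H_{j-1}<c$. All eigenvalues below $\Lambda$ are at most $\Lambda/5$, so
\[
\sum_\lambda\lambda\Big(\frac{4\lambda}\Lambda-1\Big)\|P_\lambda z^{j-1}\|^2
\le-\frac\mu5+4\kappa H_{j-1}^2<0.
\]
This means that $\alpha_j>4/\Lambda$. Hence one of the following holds.
\begin{description}
\item[(Case 1)] $t_j\ge2\sqrt2/\Lambda$.
\item[(Case 2)] $t_j<2\sqrt2/\Lambda$ and $\theta_j\ge\sqrt{2/3+\theta_{j-1}}$.
\end{description}
In Case 2 we have $\theta_j\ge\sqrt{2/3}$, and $\theta_j\ge1.2$ if $j-1$ is also in Case 2.

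Let $k\le K$ satisfy $H_k<c$, and let $a$ be the last index before $k$ with $H_a\ge c$. Fix an
eigenvalue $\lambda\ge\Lambda$. We bound $\prod_{j=a}^{k-1}|1-t_j\lambda|$ from below. The
factors with $j=a,a+1$ are at least $\eta$. Every later index in the product is in Case 1 or
Case 2. From the first of them in Case 1 onward,
$t_j\ge\sqrt{2/3}\cdot2\sqrt2/\Lambda>2/\Lambda$, so the factors are at least $1$.

Before that index, the stepsizes $t_{a+2},t_{a+3},\dots$ increase with ratio at least $1.2$.
The values $t_j\lambda\le1/2$ among them sum to at most $3$, so their factors have product at
least $e^{-6}$. At most eight values lie in $(1/2,2)$, and each of their factors is at least
$\eta$. The remaining factors are at least $1$. Consequently
\[
H_k\ge c\,e^{-6}\eta^{10}\qquad\text{for all }k\le K.
\]

Put $\tau=\max\{t_0,2/\Lambda\}$ and $y_j=t_j/\tau$. If $t_K>\tau$, let $b$ be the last index
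before $K$ with $t_b\le\tau$. For $b<j\le K$ and $\lambda\ge\Lambda$, we have
$q_j(\lambda)\ge2y_j-1\ge y_j$. Thus $\prod_{j=b+1}^Ky_j\le B/H_{b+1}$, and Lemma \ref{climb}
gives
\[
t_K\le T_2:=\tau\exp\sqrt{2\ln\varphi\,\ln\frac{e^6B}{c\,\eta^{10}}}.
\]
The hypothesis on $\eta$ also holds for every smaller $K$. So \eqref{apriori} can be removed
as in the proof of Theorem \ref{main}, which gives $t_K\le10\varphi T_2$. Since
$B/c\le5\kappa^{11}/\omega^2$, the theorem follows.\qed

\end{document}
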